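# HARDNESS OF GLOBALIZATION FOR PERIODICALLY FORCED TWO-DIMENSIONAL NAVIER–STOKES FLOW IN A FREE-SLIP CHANNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for globalized Newton methods guarantees stationary points of the residual norm rather than solutions. One might hope to do better for flow problems whose solution is unique, well conditioned, and globally attracting. We give complexity-theoretic obstructions to this. The setting is the two-dimensional Navier–Stokes equations in a periodic channel with free-slip walls and a time-periodic body force. A parameter $R$ bounds the aspect ratio and the amplitude, bandwidth, period, and description length of the force. We prove that any Lipschitz self-map of a cube that is evaluated by a small circuit is approximately reproduced by the period map, with $R$ polynomially bounded, on a set that absorbs *every* solution. It follows that approximating a periodic flow is PPAD-hard. When the flow is unique, well conditioned, and globally attracting, the problem remains as hard as End-of-Line with a single line, which is intractable under cryptographic assumptions. Deciding whether a unique, linearly stable periodic flow is globally attracting is PSPACE-hard.

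**Key words.** globalized Newton methods, trust-region methods, Navier–Stokes equations, periodic solutions, global stability, PPAD, PSPACE

**AMS subject classifications.** 65H10, 35Q30, 68Q17, 76E30

## 1. Introduction.

We consider the equations

$$\partial_t v-\Delta v+v\cdot\nabla v+\nabla p=f,\qquad \nabla\cdot v=0 \tag{1.1}$$

in the channel $0<y<\pi$, with period $2\pi/\alpha$ in $x$, zero net flux, and the free-slip conditions $v_2=\partial_yv_1=0$ on the walls. The force has period $T$ in time. If $\Phi$ denotes the *period map* $v(0)\mapsto v(T)$, then the $T$-periodic flows are the solutions of

$$F(v)\equiv v-\Phi(v)=0. \tag{1.2}$$

A solution exists by Schauder's theorem. A standard way to compute periodic flows is to apply a Newton–GMRES method with a trust region to such a shooting equation; see, e.g., [22].

Pawlowski, Simonis, Walker, and Shadid [19] give a general convergence theory for inexact Newton dogleg methods in finite dimensions. Under an angle condition, each limit point of the iterates is a stationary point of $\|F\|$, and it is a solution if the Jacobian there is nonsingular. Their experiments are more encouraging than the theorem: with adaptive forcing terms, two of their three variants solved all of their steady Navier–Stokes benchmarks. This raises the question of whether the structure of the equations allows a globalization that is provably reliable and efficient, at least when the flow itself presents no difficulty.

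To make the last condition precise, call (1.2) *benign* if

1. it has exactly one solution $v_*$;
2. $\|F'(v_*)-I\|\le 1/2$ in the $L^2$ operator norm;
3. $\Phi^l(v)\to v_*$ for every initial velocity $v$ of finite energy.

By condition 2, the flow is linearly stable and unpreconditioned GMRES converges rapidly at $v_*$. By condition 3, time marching, which underlies pseudo-transient continuation [14], converges from every initial guess. We ask whether benign problems can be solved efficiently, and whether they can be recognized. The second question is the classical global stability problem of hydrodynamics, for which energy methods and their sum-of-squares extensions [11], [10] give sufficient conditions.

Cost is measured by a single parameter. A problem has *size* $R$ if:

- $\alpha=2^{1/8}/a$ for an integer $a\in[2,R]$, and $1\le T\le R$;
- $f$ involves only Stokes eigenfunctions with eigenvalues at most $R$, and $\|f(t)\|\le R$;
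- the coefficients of $f$ are piecewise polynomials in $t$ with rational data, written with at most $R$ bits.

Here $\|\cdot\|$ is the root-mean-square norm, and the factor $2^{1/8}$ serves to exclude resonances. The Reynolds number of every solution, based on the channel width, is eventually $O(R)$. An *approximate solution* is a field $v$ that satisfies $\|F(v)\|\le1/R$ or lies within $1/R$ of a solution. "Polynomial time" means polynomial in $R$.

We prove the following.

- Finding an approximate solution is PPAD-hard.
- For benign problems it is still as hard as End-of-Line with a single line. Hence it has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Unconditionally, time marching on a benign problem can require $2^{R^c}$ periods, for an absolute constant $c>0$.
- Deciding condition 3 is PSPACE-hard, even when conditions 1 and 2 are known to hold. Unless NP = PSPACE, no system of certificates that are checkable in polynomial time can therefore establish global stability in all cases.

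Computation by fluids was proposed by Tao [20]. It has been realized by the particle paths of special solutions [3], [7], [15] and by the velocity of a forced three-dimensional flow started from rest [16]. Those constructions govern a chosen solution. Our questions concern all solutions at once, including those that a large force might sustain far from the intended one, and this is the main difficulty. Lower bounds for fixed points and long-time behavior are known for maps given by oracles or circuits [12], [17], [18], and recently also under guarantees of convergence [21]. We know of no earlier result of this kind on the global dynamics of (1.1).

In section 2, we state a general simulation theorem and derive it from two elementary operations. In section 3, we construct forces that perform these operations. In section 4, we prove the hardness results, and section 5 is a summary.

## 2. The general construction.

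Extend $v_1$ evenly and $v_2$ oddly in $y$. All spatial integrals are averages over the resulting torus, and $\langle u,v\rangle=\int u\cdot v$ is bilinear. With $\nabla^\perp=(-\partial_y,\partial_x)$, define for each *mode* $p=(j,m)$, $j\in\mathbb Z$, $m\ge1$,

$$\psi_p=\sqrt2\,e^{i\alpha jx}\sin my,\qquad \lambda_p=\alpha^2j^2+m^2,\qquad e_p=\lambda_p^{-1/2}\nabla^\perp\psi_p,\qquad \bar p=(-j,m).$$

The $e_p$ are orthonormal. Let $H$ be the space of real fields in their closed span, and let $P$ be the orthogonal projection onto that span. We write $v_p=\langle v,e_{\bar p}\rangle$ and, for an operator $X$, $X_{qp}=\langle Xe_p,e_{\bar q}\rangle$. Equation (1.1) becomes

$$v'+Av+B(v,v)=f,\qquad Ae_p=\lambda_pe_p,\qquad B(u,v)=P(u\cdot\nabla v).$$

It is globally well posed in $H$, with smooth dependence on the data [6]. We use $\langle B(u,v),v\rangle=0$ and

$$|\langle B(u,v),\varphi\rangle|\le\|u\|\|v\|\|\nabla\varphi\|_\infty,\qquad \|v\|_{L^4}^2\le C\alpha^{-1/2}\|v\|\|\nabla v\|. \tag{2.1}$$

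Throughout, $C$ denotes an absolute constant. Since $\lambda_p\ge1$, a bound $\|f\|\le M$ gives

$$\|v(t)\|\le e^{-t}\|v(0)\|+M(1-e^{-t}). \tag{2.2}$$

Say that $G:[-1,1]^d\to[-1,1]^d$ has *complexity* $k$ if $d\le k$, if $G$ is $k$-Lipschitz in the maximum norm, and if we are given a Boolean circuit with at most $k$ gates that evaluates $G$ to within $k^{-4}$ on the grid of mesh $k^{-5}$. We assume that $k$ exceeds a suitable absolute constant.

**THEOREM 2.1.** *From a map $G$ of complexity $k$ one can compute, in time polynomial in $k$, a problem of size $R\le k^C$, a bound $M\ge\sup_t\|f(t)\|$, a scale $r\in[k/R,1/k]$, and a linear isometry $\iota:\mathbb R^d\to H$ with the following properties. Put $\mathcal Q=r\iota[-1,1]^d$, and let $\xi(v)$ be the point of $[-1,1]^d$ nearest to $\iota^*v/r$.*

(a) *If $\|v\|\le M+1$, then $\operatorname{dist}(\Phi(v),\mathcal Q)\le r/k$.*

(b) *If $\operatorname{dist}(v,\mathcal Q)\le r$, then $\|\Phi(v)-r\iota G(\xi(v))\|\le r/k$.*

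(c) *Suppose that $\xi_*\in\{-1,0,1\}^d$ and that $G(\xi)=\xi_*$ whenever $|\xi-\xi_*|_\infty\le2/k$. Then $\Phi$ maps the closed ball of radius $2r/k$ about $r\iota\xi_*$ into itself and is $\frac12$-Lipschitz there.*

*Remark* 1. By (2.2), the ball in (a) absorbs every solution and contains every $v$ with $\|F(v)\|\le1/4$. Thus every solution eventually follows the iteration of $G$, with error at most $1/k$ per period.

*Remark* 2. Global control comes from switching off the force until viscosity has made every solution small. In a long channel many modes decay at almost the slowest rate, so information stored in them survives this pause. A saturating amplifier then restores the information without restoring large solutions.

We need some preparation. Let $n$ be a large integer, which will be a fixed power of $k$. A quantity is *moderate* if it is bounded by a fixed power of $n$, and $K$ denotes a moderate quantity that may change from line to line. A force on a finite time interval is moderate if its norm, its duration, and its spatial and temporal frequencies are moderate. Take

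$$\alpha=2^{1/8}n^{-5},\qquad j_i=1+3(i+4ni^2),\qquad \iota\xi=2^{-1/2}\sum_{i=1}^{2n}\xi_i\big(e_{(j_i,1)}+e_{(-j_i,1)}\big).$$

We also write $\iota$ for the restriction of this isometry to the first $n$ or $d$ coordinates. The eigenvalues $\lambda_i\equiv\lambda_{(j_i,1)}$ lie in $[1,1+n^{-2}]$.

If $f=0$, then on the ball $\|v(0)\|\le s\le\alpha$ the Lipschitz constants with respect to $v(0)$ satisfy

$$\operatorname{Lip}v(t)\le Ce^{-t},\qquad \operatorname{Lip}\big(v(t)-e^{-tA}v(0)\big)\le C\alpha^{-1/2}se^{-t}. \tag{2.3}$$

To see this, apply the contraction principle to Duhamel's formula in the norm

$$\sup_{l\ge0}\ e^l\big(\|v\|_{L^\infty(l,l+1;L^2)}+\|\nabla v\|_{L^2(l,l+1;L^2)}\big).$$

For $u,v$ of unit norm, (2.1) bounds $B(u,v)$ in $L^2(l,l+1;H^{-1})$ by $C\alpha^{-1/2}e^{-2l}$. The bilinear Duhamel term therefore has norm at most $C\alpha^{-1/2}$, and (2.3) follows.

Let $\sigma(s)=(3s-s^3)/2$, applied to vectors coordinatewise. This function is odd, $\sigma(1)=1$, and

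$$|\sigma|\le1\ \text{on }[-2,2],\qquad \sigma(s)\ge1.09s\ \text{on }[0,0.9],\qquad |\sigma'|\le\tfrac13\ \text{on }[0.9,1.1]. \tag{2.4}$$

The following result is proved in section 3.

**PROPOSITION 2.2.** *There is a scale $r\le n^{-10}$, with $1/r$ moderate, for which the following holds. Let $g:\mathbb R^n\to\mathbb R^n$ be either $\sigma$ or an affine map with coefficients in $[-1,1]$. Then there is an explicit force, moderate uniformly in $g$, whose solution map $\Psi$ is such that*

$$v\mapsto r^{-1}\Psi(rv)-\iota g(\iota^*v)$$

*vanishes at $v=0$ and is $n^{-3}$-Lipschitz on $\|v\|\le n$.*

We call such a force a *stage*.

*Proof of Theorem* 2.1. Divide all velocities by $r$, and call the entries of $\iota^*v\in\mathbb R^n$ the coordinates of $v$. The input to every stage will have norm at most $n$, so each stage errs by at most $n^{-2}$. Call a coordinate a *bit* if it is within $2n^{-2}$ of $\pm1$.

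*Threshold gates.* Follow an affine stage whose exact outputs $g_i$ lie in $[-1,1]$ by $n$ $\sigma$-stages. By (2.4), all coordinates remain at most $1+n^{-2}$ in absolute value. If $|g_i|\ge1/n$, then coordinate $i$ becomes a bit with the sign of $g_i$. Further $\sigma$-stages preserve bits.

We can thus copy bits and evaluate NAND gates, the latter as the sign of $(1-\xi_1-\xi_2)/5$. Hence we can evaluate any layered Boolean circuit of width at most $n$. Unused coordinates are set to 1.

*Evaluating $G$.* We use the averaging device familiar from [5]. Form $k^5$ copies of the input. Copy $l$ compares each of the $d$ input coordinates with the thresholds $mk^{-5}+lk^{-10}$, $m\in\mathbb Z$, that lie in $[-2,2]$. All of these thresholds are at least $k^{-10}$ apart. If $n$ is a large enough power of $k$, then all but at most $d$ copies receive only correct bits.

From these bits a Boolean circuit computes $G(\xi(v))$ to within $Ck^{-4}$. It represents each component in unary, as the mean of a list of bits. The outputs of the remaining copies are bounded, so the average over all copies is also within $Ck^{-4}$ of $G(\xi(v))$.

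Compare each component of this average with the $2k^2$ thresholds $(m+\frac12)k^{-2}$, $-k^2\le m<k^2$. In each of the resulting $d$ lists, all entries but at most one are correct bits. The mean of list $i$ is therefore within $Ck^{-2}$ of $G_i(\xi(v))$, whatever value in $[-2,2]$ the exceptional entry takes. If $G(\xi(v))\in\{-1,0,1\}^d$, then all $n$ coordinates are bits, and their signs depend only on $G(\xi(v))$.

*The pause.* Let $M-1$ be a moderate bound for the forces in Proposition 2.2. Switch off the force for the time

$$\tau_1=\lceil\log((M+1)/r)\rceil=O(\log n).$$

By (2.2) and (2.3), the state then has norm at most $2\sqrt n\,e^{-\tau_1}$, and each coordinate $\xi_l$ has become $e^{-\tau_1}(\xi_l+O(1/n))$.

*Recovery.* Apply $n$ $\sigma$-stages. We claim that every bit present before the pause is restored. Suppose that coordinate $i$ was near $+1$, the other sign being symmetric, and let $s$ be its current value. We show by induction that after $\nu\le n$ stages,

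$$|\xi_l|\le C_\nu s\ \text{ for all }l,\qquad \|v\|\le4\sqrt n\,s,\qquad 2\le C_\nu\le3. \tag{2.5}$$

This holds for $\nu=0$ with $C_0=2$. On $(0,1.01]$ the ratio $\sigma(s)/s$ decreases and lies in $[0.98,1.5]$. Considering $|\xi_l|\ge s$ and $|\xi_l|\le s$ separately, we obtain $|\sigma(\xi_l)|\le C_\nu\sigma(s)$.

The error of a stage vanishes at zero, so it is at most $n^{-3}\|v\|\le n^{-2}\sigma(s)$. The new value of $s$ is thus at least $(1-n^{-2})\sigma(s)$, and (2.5) persists with

$$C_{\nu+1}=(C_\nu+n^{-2})/(1-n^{-2}).$$

Consequently $s$ grows by a factor of at least $1.08$ per stage until it reaches $0.9$. This takes $O(\log n)$ stages, after which (2.4) proves the claim.

*Completing the period.* Apply $m_1$ further $\sigma$-stages, with $m_1$ chosen below. End with an affine stage that writes the means of the $d$ lists into the first $d$ coordinates and zero into the others. The total error in $H$ is at most $C\sqrt d\,k^{-2}\le1/(2k)$. This proves (b).

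For (a), the unscaled ball of radius $M+1$ is invariant by (2.2). Whatever happens during the evaluation of $G$, the scaled state therefore has norm at most 1 after the pause. The $\sigma$-stages keep its coordinates at most $1+n^{-2}$ in absolute value, and the last stage brings it within $1/(2k)$ of $\iota[-1,1]^d$.

For (c), invariance of the ball follows from (b). After recovery, all states coming from this ball consist of bits with the same signs. By (2.4), each further $\sigma$-stage at least halves distances between them. The rest of the period consists of moderately many maps with moderate Lipschitz constants. Hence a moderate $m_1$ makes $\Phi$ $\frac14$-Lipschitz on the ball. There is no circularity, because $M$ depends on neither $\tau_1$ nor $m_1$.

Finally, the coefficients of the forces in section 3 are piecewise sums of polynomials times exponentials, with moderate frequencies and with constants computable in polynomial time. They can be replaced by rational piecewise polynomials, with error $2^{-K}$ for any prescribed moderate $K$, using moderately many bits. By (2.1) and Gronwall's inequality, solutions of moderate norm and their derivatives with respect to the initial data then change by at most $e^{K'}2^{-K}$. Here $K'$ is moderate and independent of $K$. The margins left above absorb this change. □

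## 3. Realizing the stages.

Write $L_Uz=B(U,z)+B(z,U)$. If we prescribe a flow $U(t)$ and take $f=U'+AU+B(U,U)$, then $w=v-U$ satisfies

$$w'+Aw+L_Uw+B(w,w)=0. \tag{3.1}$$

We use $U$ as a control. A rapidly oscillating part of $U$ gives the modes different frequencies, and a second part drives selected transitions by resonance. Fast oscillations are used for Navier–Stokes control in [1]. Our first effect is a form of the anisotropic kinetic alpha effect [9], and the second is standard in quantum control [4]. What is needed here is a polynomial cost, together with estimates that are uniform over a ball of $H$.

### 3.1. Two lemmas.

Define the skew operator $D$ by $\langle Dz,\varphi\rangle=\int z_1\partial_x\varphi_1$, where the subscripts denote Cartesian components. Then

$$De_p=-id_pe_p,\qquad d_p=\alpha jm^2/\lambda_p .$$

**LEMMA 3.1.** *Let $\mu>0$, let $J$ be a positive integer, and let $N\in\alpha\mathbb Z$ with $N\ge J$. Put*

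$$Z=\nabla^\perp\chi,\quad \chi=\Big(\frac{\mu}{2N^3}\Big)^{1/2}e^{iNx}\sin Jy,\quad L=L_Z,\quad \bar L=L_{\bar Z},\quad \mathcal C=i(L\bar L-\bar LL).$$

*Then, for $z,\varphi\in H\cap H^1$,*

$$|\langle(\mathcal C-\mu D)z,\varphi\rangle|\le C\mu\,(1/J+J/N)\,\|\nabla z\|\|\nabla\varphi\|.$$

*Proof.* With $a^2=\mu/(2N)$ we have $|Z|\le a$, $|\partial_yZ|\le aJ$, and $|\chi|\le a/N$. Since $z_1\bar Z=\nabla^\perp(z_1\bar\chi)-\bar\chi\nabla^\perp z_1$, we have $\|(I-P)(z_1\bar Z)\|\le(a/N)\|\nabla z\|$. Therefore

$$\bar Lz=-iNz_1\bar Z+O(aJ\|\nabla z\|)\quad\text{in }L^2.$$

Let $\Sigma$ be the symmetric part of $\nabla\varphi$. Integration by parts gives $\langle Lu,\varphi\rangle=-2\int u\cdot\Sigma Z$. Moreover,

$$\bar Z\cdot\Sigma Z=a^2\big((J/N)^2\cos^2Jy-\sin^2Jy\big)\partial_x\varphi_1 .$$

Hence

$$\langle\mathcal Cz,\varphi\rangle=2\operatorname{Re}\,i\langle L\bar Lz,\varphi\rangle=\mu\int(1-\cos2Jy)\,z_1\partial_x\varphi_1+O(\mu J/N)\|\nabla z\|\|\nabla\varphi\|.$$

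The cosine couples Fourier components whose $y$-wavenumbers differ by $2J$, so one of the two has modulus at least $J$. By Parseval's identity, its contribution is at most $\mu J^{-1}\|\nabla z\|\|\nabla\varphi\|$. □

Call a pair of modes $a=(j,m)$, $b=(j',m')$ with eigenvalues at most 10 *admissible* if

$$jj'\ne0,\qquad m\ne m',\qquad |j|/m\ne|j'|/m',\qquad |\lambda_a-\lambda_b|\ge1.$$

**LEMMA 3.2.** *Let $(a,b)$ be admissible.*

(a) *If $\lambda_p$ and $\lambda_q$ are moderate, then $|d_q-d_p-d_b+d_a|\ge1/K$ unless $(q,p)=(b,a)$ or $(q,p)=(\bar a,\bar b)$.*

(b) *There is a combination $Y_{ba}$ of two modes, with bounded eigenvalues and moderate coefficients, such that $(L_{Y_{ba}})_{ba}=-1$ and $(L_{Y_{ba}})_{\bar a\bar b}=0$. Moreover, $Y_{\bar b\bar a}=\overline{Y_{ba}}$.*

*Proof.* (a) We have $d_p=\alpha\rho_p(\alpha^2)$, where $\rho_{(j,m)}(s)=jm^2/(m^2+sj^2)$. For $j\ne0$, this is a simple fraction with pole $-m^2/j^2$, and it determines the mode. The function $\rho_b-\rho_a$ has two distinct poles. By uniqueness of partial fractions, $\rho_q-\rho_p-\rho_b+\rho_a$ vanishes identically only in the two stated cases.

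Otherwise its numerator is a nonzero integer polynomial of degree at most three with moderate coefficients. The value of this polynomial at $\alpha^2$, multiplied by $n^{30}$, is a nonzero element of $\mathbb Z[2^{1/4}]$ with moderate conjugates. The product of these conjugates is a nonzero integer, which gives the bound.

(b) Write $\{\phi,\psi\}=\nabla^\perp\phi\cdot\nabla\psi$. If $Y=\nabla^\perp\phi$ and $-\Delta\phi=\lambda\phi$, then taking the curl gives

$$(L_Y)_{qp}=\frac{\lambda_p-\lambda}{(\lambda_p\lambda_q)^{1/2}}\int\phi\,\{\psi_p,\psi_{\bar q}\}. \tag{3.2}$$

The functions $\phi_\pm=e^{i\alpha(j'-j)x}\sin((m\pm m')y)$ have eigenvalues $\lambda_\pm$ with $\lambda_+-\lambda_-=4mm'$. They satisfy

$$\kappa_\pm\equiv\int\phi_\pm\{\psi_a,\psi_{\bar b}\}=\tfrac{i\alpha}2(jm'\pm j'm),\qquad|\kappa_\pm|\ge\alpha/2.$$

For $Y=\sum_\pm(c_\pm/\kappa_\pm)\nabla^\perp\phi_\pm$, the two requirements become

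$$\sum_\pm c_\pm(\lambda_a-\lambda_\pm)=-(\lambda_a\lambda_b)^{1/2},\qquad\sum_\pm c_\pm(\lambda_b-\lambda_\pm)=0.$$

The determinant has modulus $4mm'|\lambda_a-\lambda_b|\ge4$. Uniqueness of the solution gives the last assertion. □

### 3.2. Reading the low modes.

In the next result the gain $W$ may be very large, while the error constant is absolute.

**PROPOSITION 3.3.** *Let $W:H\to\mathbb R^{2n}$ be a linear map of moderate norm that depends only on modes with $j\ne0$ and $\lambda\le5$. Let $\zeta_0\in\mathbb R^{2n}$ be moderate. There is a moderate force whose solution map satisfies $\Psi(0)=\iota\zeta_0$ and $\operatorname{Lip}(\Psi-\iota W)\le C$ on $\|v\|\le\alpha$.*

*Proof.* Define $\iota'$ like $\iota$, using the modes $(\pm j_i,3)$. Put $\xi=\iota^*v$ and $\zeta=\iota'^*v$. The successive updates

$$\zeta\leftarrow\zeta+Wv,\qquad\xi\leftarrow\xi+\zeta,\qquad\zeta\leftarrow\zeta-\xi$$

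have the form $I+X_\nu$, $\nu=1,2,3$, with $X_\nu^2=0$. Since $3\nmid j_i$, the nonzero entries of $X_\nu$ occur at admissible pairs. The product of the updates sends $(\xi,\zeta)$ to $(\xi+\zeta+Wv,-\xi)$ and fixes all other coordinates. It therefore differs from $\iota W$ by an operator of norm at most $C$.

Let $X(t)=X_\nu$ for $(\nu-1)h<t<\nu h$, and let $X(t)=0$ for $3h<t<6h$. The solution of $E'=h^{-1}XE$, $E(0)=I$, is moderately bounded independently of $h$, and $E(6h)$ is the product just described.

*The control.* Take $U=U_1+U_2$, where

$$U_1=\sqrt\omega\,(e^{i\omega t}Z+e^{-i\omega t}\bar Z),\qquad U_2=h^{-1}\sum_{a,b}X_{ba}(t)\,e^{-i\mu(d_b-d_a)t}\,Y_{ba}.$$

Both fields are real. For $t>3h$, exchange $Z$ and $\bar Z$, which reverses the sign of $\mathcal C$. Put $\theta(t)=\mu\min\{t,6h-t\}$. At each jump of $U$, insert a linear ramp of duration $\vartheta$ during which the clock $t$ is stopped. This includes an initial ramp from $0$ and a final ramp to $\iota\zeta_0$. Since $w=0$ solves (3.1), $\Psi(0)=\iota\zeta_0$.

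With $\Lambda$ an auxiliary frequency cutoff, we choose

$$1/h,\quad\Lambda,\quad\mu,\quad J,\quad N,\quad\omega,\quad1/\vartheta$$

in this order, each comparable to a sufficiently large power of $n$. Below, $o(1)$ denotes a quantity that these choices make smaller than any prescribed power of $1/n$. In each error bound, $K$ depends only on parameters chosen before the one that makes the bound small.

*The estimate to be proved.* Let $w,\tilde w$ be distinct solutions of (3.1) with initial norms at most $\alpha$. Then $z=(w-\tilde w)/\|w(0)-\tilde w(0)\|$ satisfies

$$z'+Az+L_Uz+B(w,z)+B(z,\tilde w)=0. \tag{3.3}$$

Let $\Pi$ project onto the modes with $\lambda\le10$, let $\Pi^\perp=I-\Pi$, and define $\hat z$ by $\hat z_q=e^{i\theta d_q}z_q$. We claim that

$$\Pi\hat z(t)=E(t)\Pi z(0)+o(1),\qquad\|\Pi^\perp z(t)\|^2+\int_0^t\|\nabla z\|^2\le2. \tag{3.4}$$

Since $\theta(6h)=0$, this implies the proposition.

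We prove (3.4) first for $\tilde w=0$, when $w$ is a multiple of $z$, and then in general. In the general case, the first case and (2.1) give $\|w\|,\|\tilde w\|\le K$ and

$$\int\big(\|w\|_{L^4}^4+\|\tilde w\|_{L^4}^4\big)\,dt\le C\alpha^3+Kh. \tag{3.5}$$

By continuity, in either case we may assume that $\|z\|\le\sup\|E\|+3$ and $\int\|\nabla z\|^2\le3$ up to the time considered. On the ramps, $L_U$ changes $\|z\|^2$ and each $z_q$ with $\lambda_q\le\Lambda^2$ by at most $K\vartheta$, which we absorb in $o(1)$. Off the ramps, $z'+L_{U_1}z$ is bounded in $L^2(H^{-1})$ by a constant $K$ independent of $\omega$.

*Averaging over $\omega$.* Let $Q(z)$ be either $\langle Lz,z\rangle$ or $\langle Lz,\varphi\rangle$, where $\varphi$ is the real or imaginary part of $e^{i\theta d_q}e_{\bar q}$ and $\lambda_q\le\Lambda^2$. Note that $\langle Lz,z\rangle=\langle Sz,z\rangle$, where $S$ is multiplication by the symmetric part of $\nabla Z$ followed by $P$. The operator $S$ is bounded by $K$ on $L^2$ and on $H^1$. Integrating by parts in time and using (3.3), we obtain on any subinterval of $(0,3h)$

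$$\int\sqrt\omega\,e^{i\omega t}Q(z)=-i\int Q'(z)\bar Lz-i\int e^{2i\omega t}Q'(z)Lz+O(K\omega^{-1/2}).$$

In the linear case, a second integration by parts bounds the last integral by $K\omega^{-1/2}$. In the quadratic case, $Q'(z)Lz=2\langle Sz,Lz\rangle$, and

$$|\langle Su,Lu'\rangle|\le K\min\{\|u\|\|\nabla u'\|,\ \|\nabla u\|\|u'\|\}.$$

Truncating $z$ to the modes with $\lambda\le\kappa^2$ therefore changes that integral by at most $K/\kappa$. Since $\|z'\|_{L^2(H^{-1})}\le K\sqrt\omega$, integration by parts bounds the truncated integral by $K\kappa\omega^{-1/2}$. Take $\kappa=\omega^{1/4}$.

Now take twice the real part, observing that $\langle Lz,\bar Lz\rangle$ is real. For $u=\varphi$ and for $u=z$ we get

$$-\int\langle L_{U_1}z,u\rangle=\int\langle\mathcal Cz,u\rangle+O(K\omega^{-1/4}).$$

The same holds with $-\mathcal C$ for $t>3h$. By Lemma 3.1, we may replace $\mathcal C$ by $\mu D$ with a total error of at most $1/\mu$. As $D$ is skew, $U_1$ contributes $o(1)$ to the energy balance. For $\lambda_q\le\Lambda^2$ we also obtain

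$$\hat z_q(t)=z_q(0)-\int_0^te^{i\theta d_q}\big(Az+L_{U_2}z+B(w,z)+B(z,\tilde w)\big)_q+O(1/\mu). \tag{3.6}$$

*Averaging over $\mu$.* By (2.1) and (3.6), each of these $\hat z_q$ is within $O(1/\mu)$ of a function whose Lipschitz constant is moderate and independent of $\mu$. Written in terms of $\hat z$, the coupling from $p$ to $q$ through $Y_{ba}$ carries the factor $\exp(i\mu(d_q-d_p-d_b+d_a)t)$. By Lemma 3.2(a) and integration by parts, every nonresonant term integrates to $O(K/\mu)$, whether it multiplies $\hat z_p$ or $\hat z_p\overline{\hat z_q}$. By Lemma 3.2(b), the resonant terms of $-L_{U_2}$ add up to $X/h$.

For $\lambda_q\le10$, the terms of (3.6) containing $A$ and $B$ contribute $O(Kh)$. Hence

$$\Pi\hat z(t)=\Pi z(0)+h^{-1}\int_0^tX\hat z+o(1).$$

Since $X_\nu^2=0$, solving this equation on the three successive intervals magnifies the error only moderately. This gives the first part of (3.4).

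*The energy.* We have $|\langle L_{U_2}z,z\rangle|\le\|\nabla U_2\|_\infty\|z\|^2$, so the terms involving a mode with $\lambda>\Lambda^2$ contribute $O(K/\Lambda)$ to $\int\langle L_{U_2}z,z\rangle$. The averaging above then gives

$$-2\int_0^t\langle L_{U_2}z,z\rangle=\frac2h\int_0^t\langle X\hat z,\hat z\rangle+o(1)=\|\Pi z(t)\|^2-\|\Pi z(0)\|^2+o(1).$$

The energy identity for (3.3) now yields

$$\|\Pi^\perp z(t)\|^2+2\int_0^t\|\nabla z\|^2\le1+o(1)+2\int_0^t|\langle B(z,z),\tilde w\rangle|.$$

For $\tilde w=0$, this proves (3.4). In general, split the advecting field as $\Pi z+\Pi^\perp z$. By (2.1) and Young's inequality,

$$2|\langle B(z,z),\tilde w\rangle|\le\|\nabla z\|^2+K+C\alpha^{-1}\|\tilde w\|_{L^4}^4\|\Pi^\perp z\|^2,$$

with $K$ independent of $h$. Gronwall's inequality and (3.5) give (3.4). This strictly improves the assumed bounds and closes the continuity argument. □

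### 3.3. Products.

During free decay, a mode with $m=2$ forgets its initial value at rate at least 4, but it is driven by products that decay only at a rate close to 2. It therefore comes to hold a product of two coordinates, which Proposition 3.3 can read.

*Proof of Proposition* 2.2. First let $g:\mathbb R^{2n}\to\mathbb R^{2n}$ have components that are combinations of $1$, $\xi_i$, and $\xi_i\xi_l$ with $i<l$, with coefficients bounded by 2. Consider initial data of norm at most $\varrho r$, where $\varrho$ is moderate. Let the flow decay freely for the time $\tau=\lceil\log(1/r)\rceil=O(\log n)$. In this proof, $K$ is independent of $r$.

For $i<l$, put $c=(j_i+j_l,2)$, so that $4\le\lambda_c\le5$, and define

$$Q_{il}(v)=-\int_0^\tau e^{-\lambda_c(\tau-t)}B(e^{-tA}v,e^{-tA}v)_c\,dt.$$

By (2.1), this quadratic form has norm at most $Ce^{-2\tau}$. Duhamel's formula and (2.3) give

$$\operatorname{Lip}\big(v_c(\tau)-Q_{il}(v(0))\big)\le e^{-4\tau}+Kr^2e^{-2\tau}. \tag{3.7}$$

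The equation $j_i+j_l=\pm j_{i'}\pm j_{l'}$ forces both signs to be positive, as one sees modulo 3. It then forces $i+l=i'+l'$ and $i^2+l^2=i'^2+l'^2$, so that $\{i,l\}=\{i',l'\}$. Hence $Q_{il}(\iota\xi)=\gamma_{il}\xi_i\xi_l$ for a constant $\gamma_{il}$. We have $|\lambda_i-\lambda_l|\ge\alpha^2$ and

$$\{\psi_{(j_i,1)},\psi_{(j_l,1)}\}=i\alpha(j_i-j_l)\,e^{i\alpha(j_i+j_l)x}\sin2y.$$

Since $(\lambda_i+\lambda_l-2)\tau\le1$, formula (3.2) gives $|\gamma_{il}|\ge\alpha^3e^{-2\tau}/C$.

After the decay, apply Proposition 3.3 with $\zeta_0=rg(0)$. Obtain $Wv$ from $g-g(0)$ by substituting $e^{\lambda_i\tau}(\iota^*v)_i$ for each linear monomial $\xi_i$, and $r^{-1}\operatorname{Re}(v_c/\gamma_{il})$ for each product $\xi_i\xi_l$.

Let $\tilde g(v)$ be obtained from $g$ by substituting $(\iota^*v)_i$ and $\operatorname{Re}(Q_{il}(v)/\gamma_{il})$ instead. This is a quadratic map on $H$ whose homogeneous parts are bounded by $K$, and $\tilde g(\iota\xi)=g(\xi)$. Let $\Psi$ be the solution map of the decay followed by the reading. By (2.3), (3.7), and Proposition 3.3, the difference $r^{-1}\Psi(rv)-\iota\tilde g(v)$ vanishes at zero, and its Lipschitz constant on $\|v\|\le\varrho$ is at most

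$$Ce^{-\tau}+Kr+Ke^{-2\tau}/r\le Kr.$$

If $g$ is affine, then $\tilde g=g\circ\iota^*$, as required. For $\sigma$, compose the three maps

$$(\xi,\zeta)\mapsto(\xi,\xi),\qquad(\xi,\zeta)\mapsto(\xi,\xi\zeta),\qquad(\xi,\zeta)\mapsto\big(\tfrac12(3\xi-\xi\zeta),0\big)$$

on $\mathbb R^n\times\mathbb R^n$, where products are coordinatewise. The first map is linear, so the exact composition is $\iota\sigma\iota^*$. All three maps fix zero, and the corresponding maps $\tilde g$ have moderate first and second derivatives on moderate balls. The error of the composition therefore vanishes at zero and is $Kr$-Lipschitz. It remains to choose $r\le n^{-10}$ with $Kr\le n^{-3}$. □

## 4. Hard problems.

Call a sequence in $[-1,1]^d$ a *pseudo-orbit* of $G$ if $|\xi^{l+1}-G(\xi^l)|_\infty\le10^{-4}$ for all $l$. The maps below are evaluated in polynomial time and have absolute Lipschitz constants. Theorem 2.1 therefore applies with $k$ polynomial in the length of the instance. We take $k$ large. By Remark 1, the sequence $\xi(\Phi^l(v))$ is eventually a pseudo-orbit for every $v\in H$, and each approximate solution gives a constant pseudo-orbit. We write $[s]_a^b=\min\{b,\max\{a,s\}\}$.

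### 4.1. Computing the flow.

An instance of *End-of-Line* consists of successor and predecessor circuits on $\{\pm1\}^\nu$. There is an edge $u\to u'$ if $u\ne u'$, $u'$ is the successor of $u$, and $u$ is the predecessor of $u'$. We are given a vertex $u_0$ with an outgoing edge and no incoming edge. The task is to find another vertex incident to exactly one edge. This problem is PPAD-complete [17]. The instance has a *single line* if all edges lie on the path from $u_0$.

**THEOREM 4.1.** *End-of-Line reduces in polynomial time to finding an approximate solution of* (1.2). *The reduction sends single-line instances to benign problems.*

*Moreover, for some $c>0$ there are benign problems of arbitrarily large size $R$ with initial data $v$, $\|v\|\le1$, such that $\|\Phi^l(v)-v_*\|>1/R$ for all $l\le2^{R^c}$.*

*Remark.* Bitansky, Paneth, and Rosen [2] show that the Sink-of-Verifiable-Line problem has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. That problem reduces to single-line instances by reversible pebbling; see [13], [8]. Under these assumptions, no polynomial-time algorithm solves all benign problems, whatever norm, preconditioner, forcing terms, or step selection it uses.

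*Proof.* As in [12], we move forward along the line and backward along the border of its region of attraction. We arrange this on a cone, where all pseudo-orbits can be followed.

Take $d=2\nu$. For each nonisolated vertex $u$, form the polygonal path $(u,0)\to(u,u)\to(0,u)$. For each edge $u\to u'$, form $(0,u)\to(u',u)\to(u',0)$. Call the middle points of these paths *corners*. The union $\Gamma$ of the paths consists of disjoint oriented arcs and loops, made of segments of length one in the maximum norm. Each loop has length at least 8. Two points of $\Gamma$ at distance $\epsilon<1/2$ lie on the same segment or on adjacent ones, and so are within arclength $2\epsilon$. Put $p_0=(u_0,0)$. Let $\ell(p)$ be the arclength from $p_0$ to $p$, with $\ell=\infty$ on the other components.

We retract the cube onto the cone $\{\rho p:0\le\rho\le1,\ p\in\Gamma\}$. Given $\xi=(\zeta,\zeta')$, put

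$$u=\operatorname{sign}\zeta,\qquad a=\min_i|\zeta_i|,\qquad u'=\operatorname{sign}\zeta',\qquad a'=\min_i|\zeta'_i|.$$

Replace $a$ by zero if $u$ is isolated, and likewise for $a'$. If $(u,u')$ is not a corner, subtract $\min\{a,a'\}$ from both. The map $\pi(\xi)=(au,a'u')$ is a 2-Lipschitz retraction onto the cone.

For $\pi(\xi)=\rho p$, define $G(\xi)=\rho^+p^+$, where

$$\rho^+=1-\big[1-|10\rho-1|\big]_0^1\,\big[\ell(p)-1\big]_0^1 .$$

If $\rho\le0.1$, put $p^+=p_0$. Otherwise obtain $p^+$ by moving $p$ along $\Gamma$ through the signed arclength $[40\rho-10]_{-2}^2$, stopping at an endpoint if one is reached.

At $\rho=0$ we have $G=p_0$, and the dependence on $p$ nearby carries a factor $O(\rho)$. At $\rho=0.1$, either $\ell(p)\ge2$ and $\rho^+=0$, or both rules give $p^+=p_0$. Thus $G$ is continuous, with an absolute Lipschitz constant. Evaluating it requires only a bounded number of calls to the two circuits.

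Consider a pseudo-orbit, with $\pi(\xi^l)=\rho_lp^l$. Then $|\rho_{l+1}-\rho_l^+|\le2\cdot10^{-4}$. If $\rho_{l+1}\ge0.05$, then $p^{l+1}$ is within arclength $0.1$ of $(p^l)^+$. There are two cases.

(i) Some $\rho_l\ge0.2$. Then all later values of $\rho$ exceed $0.9$. From then on, $p^l$ advances by 2 at each step, stopping at a terminal point, with an error of at most $0.1$.

(ii) All $\rho_l<0.2$. Then all $\rho_l^+<0.21$, which forces $\rho_l>0.05$ and $\ell(p^l)>1$. The last inequality at step $l+1$ excludes $(p^l)^+=p_0$, so $\rho_l>0.1$. Hence $p^l$ retreats by 2 at each step, stopping at an initial point, with an error of at most $0.1$. It never comes within arclength 1 of $p_0$.

For a constant pseudo-orbit, $p^l$ must therefore lie within arclength $0.1$ of an endpoint other than $p_0$. This endpoint can be read from $\xi(v)$ and solves End-of-Line.

If there is a single line, case (ii) is impossible. In case (i), $G(\xi^l)$ eventually equals the terminal point $p_*\in\{-1,0,1\}^d$. Also, $G\equiv p_*$ on a neighborhood of $p_*$ of absolute radius. By Theorem 2.1(b) and (c), every orbit of $\Phi$ enters an invariant ball on which $\Phi$ is a $\frac12$-contraction, with its fixed point in the interior. The problem is benign.

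For the last assertion, use the line given by a $\nu$-bit counter and start at $v=r\iota p_0$. The arc has length $4\cdot2^\nu-2$, and each period advances by at most $2.1$. For $l\le2^\nu$, the distance from $\Phi^l(v)$ to $v_*$ therefore exceeds $r/4>1/R$, while $R\le\nu^C$. □

### 4.2. Recognizing global stability.

**THEOREM 4.2.** *It is PSPACE-hard to decide whether* (1.2) *is benign. This remains true for problems known to have exactly one solution $v_*$, with $\|F'(v_*)-I\|\le1/2$ and $\Phi^l(0)\to v_*$. In the nonbenign instances, there is a nonempty open set of $v$ for which $\|\Phi^l(v)-v_*\|>1/R$ for all $l$.*

*Proof.* Fix a deterministic polynomial-space machine and an input. Let $u\in\{\pm1\}^d$ encode a configuration together with a counter whose range exceeds the running time. Define $g(u)\in\{\pm1\}^d\cup\{0\}$ as follows.

- If the counter is not full, increment it and perform one machine step, leaving halted or invalid configurations unchanged.
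- If the counter is full and the configuration is accepting, return the initial configuration with counter zero.
- Otherwise return $0$.

The map $g$ has no fixed point. If the machine accepts, then the orbit of the initial state never reaches 0. If it rejects, then every orbit reaches 0 by the second time the counter fills.

Put

$$a(\xi)=\min_i|\xi_i|,\qquad G(\xi)=[4a(\xi)-1]_0^1\ g(\operatorname{sign}\xi).$$

This map is 4-Lipschitz and vanishes where $a\le1/4$. Theorem 2.1(c) gives a solution $v_*$ in a contraction ball centered at $0$. Every orbit whose pseudo-orbit reaches $a\le1/4$ enters that ball. A pseudo-orbit that keeps $a>1/4$ satisfies

$$\operatorname{sign}\xi^{l+1}=g(\operatorname{sign}\xi^l)\ne0\quad\text{for all }l.$$

A constant sequence cannot do this, so $v_*$ is the only solution. If the machine rejects, no sequence can do it, and the problem is benign.

If the machine accepts, let $u$ be the initial state and take any $v$ within $r/4$ of $r\iota u$. By Theorem 2.1(b) and induction, $\Phi^l(v)$ is within $r/k$ of $r\iota g^l(u)$ for all $l\ge1$. The orbit thus stays at distance at least $r/2$ from $v_*$. Since PSPACE is closed under complementation, the theorem follows. □

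*Remark.* Theorem 2.1 also gives an unconditional failure of residual-reducing methods on a benign problem. Take $d=1$ and $G(\xi)=4.5\max\{\xi-0.8,0\}$. Every pseudo-orbit reaches the set where $G=0$, so the problem is benign. Start at the point $v^0\in\mathcal Q$ with $\xi=1$, where $\|F(v^0)\|\le0.11r$.

By Theorem 2.1(b), any $v$ within $r$ of $\mathcal Q$ with $\|F(v)\|\le0.11r$ lies within $0.12r$ of $\mathcal Q$ and has $\xi(v)\notin[0.2,0.9]$. Steps of length at most $r/2$ that do not increase $\|F\|$ can never cross this interval. A dogleg method whose radius is capped at $r/2$, about half the distance to the solution, therefore fails, although time marching converges.

## 5. Concluding summary.

In sections 2 and 3, we show that periodically forced two-dimensional flow in a free-slip channel can reproduce any Lipschitz self-map of a cube given by a small circuit. The size of the problem is polynomial in that of the circuit, and the description applies to every solution after a transient.

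In section 4, we deduce that periodic flows are PPAD-hard to approximate. Under cryptographic assumptions they remain intractable when they are unique, well conditioned, and globally attracting. Global attraction is itself PSPACE-hard to decide. Under the same assumptions, a guarantee of stationary points such as that in [19] cannot be upgraded to a polynomial-time guarantee of solutions for (1.2), even for benign problems.

These are worst-case statements. The forces are specially designed, and the exponents in the polynomial bounds are large and have not been computed. The proof uses the free-slip walls and the freedom to switch off the force. It does not cover steady forces or no-slip walls, as in the benchmarks of [19].

## REFERENCES

[1] A. A. Agrachev and A. V. Sarychev, *Navier–Stokes equations: Controllability by means of low modes forcing*, J. Math. Fluid Mech., 7 (2005), pp. 108–152.

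[2] N. Bitansky, O. Paneth, and A. Rosen, *On the cryptographic hardness of finding a Nash equilibrium*, in Proc. 56th IEEE FOCS, 2015, pp. 1480–1498.

[3] R. Cardona, E. Miranda, and D. Peralta-Salas, *Computability and Beltrami fields in Euclidean space*, J. Math. Pures Appl., 169 (2023), pp. 50–81.

[4] T. Chambrion, *Periodic excitations of bilinear quantum systems*, Automatica, 48 (2012), pp. 2040–2046.

[5] X. Chen, X. Deng, and S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, J. ACM, 56 (2009), article 14.

[6] P. Constantin and C. Foias, *Navier–Stokes Equations*, University of Chicago Press, Chicago, 1988.

[7] S. Dyhr, Á. González-Prieto, E. Miranda, and D. Peralta-Salas, *Turing complete Navier–Stokes steady states via cosymplectic geometry*, arXiv:2507.07696, 2025.

[8] J. Fearnley, S. Gordon, R. Mehta, and R. Savani, *Unique end of potential line*, J. Comput. System Sci., 114 (2020), pp. 1–35.

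[9] U. Frisch, Z. S. She, and P. L. Sulem, *Large-scale flow driven by the anisotropic kinetic alpha effect*, Phys. D, 28 (1987), pp. 382–392.

[10] F. Fuentes, D. Goluskin, and S. Chernyshenko, *Global stability of fluid flows despite transient growth of energy*, Phys. Rev. Lett., 128 (2022), 204502.

[11] P. J. Goulart and S. Chernyshenko, *Global stability analysis of fluid flows using sum-of-squares*, Phys. D, 241 (2012), pp. 692–704.

[12] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), pp. 379–416.

[13] P. Hubáček and E. Yogev, *Hardness of continuous local search: Query complexity and cryptographic lower bounds*, SIAM J. Comput., 49 (2020), pp. 1128–1172.

[14] C. T. Kelley and D. E. Keyes, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., 35 (1998), pp. 508–523.

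[15] OpenAI, *A Fixed Particle Test for Computation in a Forced Viscous Flow*, preprint, github.com/openai/math, 2026.

[16] OpenAI, *Velocity-Field Detection of Computation in Forced Navier–Stokes Flows*, preprint, github.com/openai/math, 2026.

[17] C. H. Papadimitriou, *On the complexity of the parity argument and other inefficient proofs of existence*, J. Comput. System Sci., 48 (1994), pp. 498–532.

[18] C. H. Papadimitriou and N. K. Vishnoi, *On the computational complexity of limit cycles in dynamical systems*, in Proc. ITCS, 2016.

[19] R. P. Pawlowski, J. P. Simonis, H. F. Walker, and J. N. Shadid, *Inexact Newton dogleg methods*, SIAM J. Numer. Anal., 46 (2008), pp. 2112–2132.

[20] T. Tao, *Finite time blowup for an averaged three-dimensional Navier–Stokes equation*, J. Amer. Math. Soc., 29 (2016), pp. 601–674.

[21] *The True Complexity of Gradient Descent*, preprint, arXiv:2612.45146.

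[22] D. Viswanath, *Recurrent motions within plane Couette turbulence*, J. Fluid Mech., 580 (2007), pp. 339–358.
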